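# How Long Must the Plateau Last? Optimal Learning Times for the RL Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RL perceptron, an agent makes $T$ binary decisions on $D$-dimensional inputs and is rewarded only if all of them agree with a teacher. Policy-gradient learning begins with a long plateau. Here we determine the shortest plateau available to any agent, throughout the range $1\ll T\ll D$. For $T\ll D^{1/3}$ there is a sharp threshold at $(\pi^3/4)D2^T/T^3$ episodes: no agent beats chance before it, and the original learning rule, started from zero weights, is almost perfect just after it. At $T\asymp D^{1/3}$ the optimal learning time becomes random, and we find its law. For longer episodes, every agent without within-episode memory is suboptimal, although the inputs are independent and the teacher is memoryless. Memory shortens the plateau by a factor $\exp[(0.3386\ldots+o(1))T^{3/2}/\sqrt D]$. Seeing the episode in advance raises the constant to $2/\pi$ times the ground-state energy of the Sherrington–Kirkpatrick spin glass.

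## I. Introduction

When reward requires a long sequence of correct decisions, a reinforcement learning (RL) agent spends most of its training waiting for rare successes. The RL perceptron of Patel et al. [1] isolates this effect in a teacher-student model. Their differential equations for a policy-gradient rule show a plateau that lengthens with the episode, and give the best learning-rate schedule for that rule. An analysis of one rule, however, cannot tell us how much of the delay belongs to the task itself.

There are two reasons to suspect that another agent could do better. First, almost every episode on the plateau fails, and a Bayesian agent extracts information from each failure. Second, a perceptron treats the decisions of an episode separately, whereas the reward judges them together.

Our **goal** is to find the learning time of the best possible agent, and to decide whether either opportunity is real.

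Our **approach** is geometric. A sequence of decisions is rewarded when the teacher lies in a certain cone. In high dimensions, the logarithm of this cone's volume is a spin-glass energy whose spins are the decisions. The rate of reward is then set by how well the agent can optimise this energy with the information it has when it acts.

### A. Main results

Write $\kappa=T^{3/2}/\sqrt D$. For the three classes of agents defined in Sec. II, the optimal number of episodes is as follows.

| A decision may use | $1\ll T\ll D^{1/3}$ | $D^{1/3}\ll T\ll D$ |
|---|---|---|
| the current input | $\sim\frac{\pi^3}{4}D2^T/T^3$ | $2^Te^{o(\kappa)}$ |
| the episode so far | the same | $2^Te^{-(0.3386\ldots+o(1))\kappa}$ |
| the whole episode | the same | $2^Te^{-(0.4858\ldots+o(1))\kappa}$ |

Sec. III A gives the precise statement, including the window between the two columns. The lower bounds allow unlimited computation on all past episodes. They are matched by agents that discard every failed episode, so failures are worth nothing at this precision. Coordinating the decisions of an episode starts to pay exactly at $T\asymp D^{1/3}$ (Secs. III B and III C). Complete proofs are in the appendices.

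### B. Further related work

**Dynamics of learning.** Later work treats nonlinear perceptrons [2], recurrent students and teachers [3], and supervised training before RL [4]. These papers follow specified learning rules. In [3], recurrence helps or hurts according to its alignment with a recurrent teacher. Our teacher has no recurrence.

**Sample complexity with outcome rewards.** Exponential dependence on the horizon is known in the worst case. Mousavi-Hosseini and Erdogdu [5] obtain minimax rates, up to logarithms, for linear autoregressive policies with a margin. Ren and Xie [6] prove an $\Omega(2^T)$ offline lower bound for all-success rewards. These bounds use constructed instances and do not determine the Gaussian task, which we show can be learnt in far fewer than $2^T$ episodes. Our question is closest in spirit to the burn-in cost of ridge bandits [7].

**Memory and exploration.** It is known that uncertainty about an environment, or the need to explore it, can favour history-dependent policies [8, 9]. We locate the onset and size of this advantage in a high-dimensional model. The policy that attains it uses a form of fast weights [10].

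**Cells and spin glasses.** The volumes of perceptron cells have been studied with the replica method for $T\propto D$ [11]. The greedy spin-glass algorithm below, and its energy, are due to Aizenman, Lebowitz and Ruelle [12]. The scale $T^3\asymp D$ is also where a random Gram matrix becomes distinguishable from a Gaussian matrix [13].

## II. The task: setup and classes of agents

We use the all-correct protocol of [1]. The teacher $w^*$ is drawn from the standard Gaussian measure $\gamma$ on $\mathbb R^D$. Each episode presents fresh independent inputs $x_1,\dots,x_T\sim\gamma$. The agent chooses actions $a_t\in\{\pm1\}$. It observes reward 1 if $a_t=\operatorname{sgn}(w^*\cdot x_t)$ for every $t$, and reward 0 otherwise. We set
$$u_t=x_t/\sqrt D,\qquad b=\sqrt{2/\pi},\qquad \operatorname{sgn}(0)=1 .$$

Before each episode, the agent selects a *policy*, a map from the episode's inputs to its actions. The selection may depend arbitrarily on earlier episodes and on private randomness. We distinguish three nested classes.

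- **Reactive:** $a_t$ is a function of $t$ and $x_t$. This includes the student of [1] under any learning rule.
- **Memory:** $a_t$ is a function of $x_1,\dots,x_t$. This includes every agent that acts in real time.
- **Look-ahead:** $a_t$ is a function of $x_1,\dots,x_T$.

After $N$ episodes the agent outputs a vector. If its normalised overlap with $w^*$ is $\rho$, its generalisation error is $\epsilon_g=\arccos(\rho)/\pi$. Let $\Pi(N)$ be the supremum of $\mathbb P(\epsilon_g\le\epsilon)$ over agents in a given class. The target $\epsilon$ may be anywhere in
$$T^{-6/5}\le\epsilon\le0.49 .$$
The upper end is barely better than chance. At the lower end, the expected reward $(1-\epsilon_g)^T$ tends to one. Our results are the same for all these targets.

Each class has a natural **Hebbian policy** with weight $h\in\mathbb R^D$. Define
$$S_t=\sum_{s\le t}a_su_s,\qquad H=\sum_t a_t\,h\cdot u_t+\sum_{s<t}a_sa_t\,u_s\cdot u_t. \tag{1}$$
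The reactive Hebbian policy is $a_t=\operatorname{sgn}(h\cdot u_t)$. The one with memory is
$$a_t=\operatorname{sgn}\big((h+S_{t-1})\cdot u_t\big). \tag{2}$$
The look-ahead one maximises $H$, breaking ties lexicographically.

A *Hebbian agent* starts from $h=0$ and adds $S_T$ to $h$ after each rewarded episode. Up to the scale of $h$, the reactive Hebbian agent is the RL perceptron with zero initial weights and no penalty.

## III. Theoretical results

### A. A birth process captures the optimal learning time

Suppose an agent has received $k$ rewards. It then knows $kT$ labels, and their Hebbian sum has $|h|^2\approx kT$. Among the teachers consistent with these labels, the fraction that would reward a new action sequence is about $2^{-T}e^{b^2H}$ (Lemma 1). The largest attainable $H$ is about $\kappa\,\mathcal E(k)$ (Lemma 2), where for the three classes
$$\mathcal E_{\rm re}(v)=b\sqrt v,\qquad \mathcal E_{\rm mem}(v)=b\int_0^1\sqrt{v+s}\,ds,$$
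$$\mathcal E_{\rm la}(v)=\lim_{T\to\infty}T^{-3/2}\,\mathbb E\max_{a\in\{\pm1\}^T}\Big[\sum_{s<t}g_{st}a_sa_t+\sqrt{vT}\sum_tg_ta_t\Big]. \tag{3}$$
The $g$'s are independent standard normals. The last expression is the ground-state energy of the Sherrington–Kirkpatrick (SK) model in a Gaussian random field. The limit exists [14], and $\mathcal E_{\rm la}(0)=P_*\approx0.7632$ is the Parisi constant [15].

This suggests that rewards arrive at best as a birth process with rates
$$p_k=2^{-T}\exp\big(b^2\kappa\,\mathcal E(k)\big), \tag{4}$$
and that the plateau ends when this process explodes. The theorem confirms this.

**Theorem.** *Let $T\to\infty$ and $T/D\to0$. Fix one of the three classes, with its function $\mathcal E$.*

*(i) If $\kappa\to0$, then for $s>0$*
$$\Pi\big(sD2^T/T^3\big)\to\begin{cases}0,&s<\pi^3/4,\\ 1,&s>\pi^3/4.\end{cases}$$
*The reactive Hebbian agent attains the second limit.*

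*(ii) If $\kappa\to\kappa_0\in(0,\infty)$, then for $s>0$*
$$\Pi(s2^T)\to\mathbb P\Big(\sum_{k\ge0}\xi_k\,e^{-b^2\kappa_0\mathcal E(k)}\le s\Big),$$
*where the $\xi_k$ are independent exponential variables of mean one.*

*(iii) If $\kappa\to\infty$, then for real $s$*
$$\Pi\big(2^Te^{-s\kappa}\big)\to\begin{cases}1,&s<b^2\mathcal E(0),\\ 0,&s>b^2\mathcal E(0).\end{cases}$$
*The constant $b^2\mathcal E(0)$ is $0$ for reactive agents, $\frac23(2/\pi)^{3/2}$ with memory, and $2P_*/\pi$ with look-ahead.*

The main difficulty is that the argument for (4) ignores the failures, of which there are about $2^T$ per success. Appendix B shows that they cannot be exploited. It does so by bounding high moments of the reward probability of an arbitrary policy.

### B. Short episodes: the original rule is optimal

When $\kappa\to0$, the plateau contains of order $\kappa^{-2}=D/T^3$ rewards. Their waiting times self-average, and the total is
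$$2^T\kappa^{-2}\int_0^\infty e^{-b^3\sqrt x}\,dx=\frac{\pi^3}{4}\,\frac{D2^T}{T^3}. \tag{5}$$

The same constant follows formally from the spherical equation of [1]. With their optimal learning rate and $\alpha=N/D$, that equation becomes
$$\frac{d\rho}{d\alpha}=\frac{T(1-\rho^2)^2(1-\epsilon_g)^{T-2}}{4\pi\rho},$$
and integrating it at large $T$ gives (5). Part (i) shows that this time, obtained by tuning one rule, is a limit for all algorithms. In particular, penalties, baselines and replay cannot improve its leading constant.

### C. Long episodes: memory and look-ahead shorten the plateau

When $\kappa\to\infty$, the exponent is set by the wait for the first reward. Policy (2) shortens this wait without knowing anything about the teacher. A decision matters only if the earlier decisions in the episode were correct, so the agent may treat those guesses as labelled examples. Each action is still correct with probability $1/2$, but the actions become more likely to be correct together. Among real-time agents, this one extra vector of memory achieves the optimal exponent.

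A reactive agent cannot imitate this. Appendix D proves the finite-size bound
$$\Pi_{\rm re}(N)\le N\,2^{-T}\exp\Big(\frac{2T^2}{\pi^2(D-2)}\Big)+e^{-cD}, \tag{6}$$
with an absolute constant $c>0$. For $D^{1/3}\ll T\ll D^{1/2}$, reactive agents therefore need at least order $2^T$ episodes, while an agent with memory needs a vanishing fraction of that number.

With look-ahead, the best first guess is the largest cell cut out by the episode's $T$ hyperplanes. To leading order, finding it is the SK ground-state problem. The gap between the last two rows of the table is the gap between the greedy and the true ground-state energy.

## IV. Concluding perspectives

For short episodes, the plateau of the RL perceptron is a property of the task, and a simple rule already makes it as short as possible. Beyond $T\asymp D^{1/3}$, part of it is due to the policy class: a student that can represent the teacher exactly is nevertheless an inefficient explorer.

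Our results are asymptotic, and they concern Gaussian inputs and the all-correct reward. In the long-episode regime we determine the exponent of the speed-up but not its prefactor. The volume expansion fails when $T$ is proportional to $D$, and the optimal policies there remain open.

## Appendix A: Volumes and energies

Constants $C,c>0$ may change from line to line, and episode counts are rounded down. Put $K_0=\lceil\kappa^{-2}\rceil$. Our assumptions give
$$\kappa=o(T),\qquad T^2/D=o(\kappa),\qquad K_0T=o(D).$$
Each $\mathcal E$ is $b$-Lipschitz in $\sqrt v$ and satisfies
$$b\sqrt v\le\mathcal E(v)\le b\sqrt v+\mathcal E(0). \tag{A1}$$
Both properties also hold for the finite-$T$ expression in (3). For the lower bound, take $a_t=\operatorname{sgn}g_t$.

To a list $z_1,\dots,z_n$ with Gram matrix $\Gamma$ we associate:

- its *cone* $\mathcal K=\{w:w\cdot z_i>0\text{ for all }i\}$;
- its *pair sum* $U=\sum_{i<j}z_i\cdot z_j$;
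- its *defect* $d=\|\Gamma-I\|$, in operator norm.

The defect is unchanged by sign flips and does not increase on passing to a sublist. Also,
$$|U|\le nd,\qquad \Big|\,\big|\textstyle\sum_i z_i\big|^2-n\Big|\le nd. \tag{A2}$$
The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+r$ of $\sqrt{n_1}$ except with probability $2e^{-r^2/2}$ [16]. So for $n$ independent vectors distributed as $u_t$, and any $m\ge n$,
$$\mathbb P\big(d>C(\sqrt{m/D}+m/D)\big)\le e^{-m}. \tag{A3}$$

**Lemma 1.** *If $d\le1/4$, then $\gamma(\mathcal K)=2^{-n}\exp\big(b^2U+O(nd^2)\big)$.*

*Proof.* Put $J=\Gamma-I$ and $B=I-\Gamma^{-1}$. Then $\|B\|\le4d/3$ and $\|B-J\|\le4d^2/3$. Let $g$ be standard Gaussian in $\mathbb R^n$, let $y_i=|g_i|$, and let $F=\frac12y^\top By$. Integrating the $N(0,\Gamma)$ density over the positive orthant gives
$$\gamma(\mathcal K)=2^{-n}(\det\Gamma)^{-1/2}\,\mathbb Ee^F.$$
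We have $\log\det\Gamma=\operatorname{tr}J+O(nd^2)$ and $\mathbb EF=\frac12\operatorname{tr}J+b^2U+O(nd^2)$, so the traces cancel.

The Maurey–Pisier inequality [17] states that $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2|\nabla F|^2/8}$ for locally Lipschitz functions of $g$. Here $|\nabla F|\le\|B\||g|$. Together with Jensen's inequality, this gives
$$1\le\mathbb Ee^{F-\mathbb EF}\le(1-\pi^2\|B\|^2/4)^{-n/2}\le e^{Cnd^2}.\qquad\square$$

**Lemma 2.** *Write $v=|h|^2/T$. The following hold uniformly over $h$ and over policies in the class.*

*(a) For each $\eta>0$ there is $c_\eta>0$ such that, eventually,*
$$\mathbb P\big(H>\kappa\mathcal E(v)+\eta\kappa\sqrt{1+v}\big)\le e^{-c_\eta T}.$$
*For the Hebbian policy with weight $h$, the same bound holds for $\mathbb P\big(H<\kappa\mathcal E(v)-\eta\kappa\sqrt{1+v}\big)$.*

*(b) If $\kappa\sqrt v=O(1+\kappa)$ and $0\le\beta\le2$, then $\log\mathbb Ee^{\beta H}\le\beta\kappa\mathcal E(v)+o(1+\kappa)$.*

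*Proof.* In (a) we discard events of probability $O(e^{-T})$. We use the fact that an $\ell$-Lipschitz function of standard normals deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2\ell^2}$.

*Reactive.* The first sum in (1) is at most $\sum_t|h\cdot u_t|=\sqrt{vT/D}\sum_t|g_t|$, with equality for the Hebbian policy. This concentrates at $\kappa b\sqrt v$ as required.

The vectors $z_t=a_tu_t$ are independent, and their means satisfy $|\mu_t|\le D^{-1/2}$. The second sum in (1) equals
$$\sum_t(z_t-\mu_t)\cdot S_{t-1}+\sum_sz_s\cdot\sum_{t>s}\mu_t .$$
The last term is bounded in absolute value by $(T/D)\sum_s|g'_s|=O(T^2/D)=o(\kappa)$, for independent normals $g'_s$. The first term is a martingale whose increments are conditionally sub-Gaussian with variance proxy $C|S_{t-1}|^2/D$. Stop it if $|S_t|^2$ exceeds $2T$, an event we may discard by (A2) and (A3). By Azuma's inequality, its absolute value exceeds $\eta\kappa/4$ with probability at most $2e^{-c\eta^2T}$.

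*Memory.* We have
$$H=\sum_ta_tu_t\cdot(h+S_{t-1})\le D^{-1/2}\sum_t|h+S_{t-1}|\,|g_t|,$$
with equality for (2). Here $g_t$ is the component of $x_t$ along $h+S_{t-1}$, or along a fixed direction if that vector vanishes. The direction depends only on earlier inputs, so the $g_t$ are independent standard normals.

By (A2), (A3) and $|h\cdot S_t|\le\sum_s|h\cdot u_s|=O(\kappa\sqrt v)$, we have uniformly in $t$
$$|h+S_t|^2=vT+t+O(\kappa\sqrt{1+v}).$$
Hence $|h+S_{t-1}|=\sqrt{vT+t}+o(\sqrt{T(1+v)})$. Finally, $\sum_t\sqrt{vT+t}\,|g_t|$ is $T\sqrt{1+v}$-Lipschitz and has mean $T^{3/2}[\mathcal E_{\rm mem}(v)+o(1)]$.

*Look-ahead.* Choose the first coordinate axis along $h$ and write $x_t=(g_t,x_t')$. By Bartlett's decomposition [18], the Gram matrix of the $x'_t$ is $\Lambda\Lambda^\top$. Here $\Lambda$ is lower triangular with independent entries, $\Lambda_{tt}\sim\chi_{D-t}$, and $\Lambda_{ts}=g_{st}$ is standard normal for $s<t$.

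Write $\Lambda=\sqrt D\,I+A$. Gaussian concentration gives $\|A\|=O(\sqrt T)$ and $|g|=O(\sqrt T)$, where $g=(g_t)$. For $s<t$,
$$x_s\cdot x_t=\sqrt D\,g_{st}+(AA^\top+gg^\top)_{st}.$$
Thus, simultaneously for all $a$,
$$H=D^{-1/2}\Big[\sum_{s<t}g_{st}a_sa_t+\sqrt{vT}\sum_tg_ta_t\Big]+O(T^2/D).$$
The maximum of the bracket is $T\sqrt{1+v}$-Lipschitz. Its mean is $T^{3/2}[\mathcal E_{\rm la}(v)+o(\sqrt{1+v})]$ uniformly in $v$: use equicontinuity for bounded $v$ and (A1) for large $v$. This proves (a).

For (b), use $H\le\sum_t|h\cdot u_t|+Td$, where $d$ is the episode's defect. Taking $m=T+r$ in (A3) shows that $Td\le C\kappa+o(1)r$ except with probability $e^{-r}$, uniformly in $r\ge0$. Also $\mathbb E\exp(8\sum_t|h\cdot u_t|)\le e^{C\kappa\sqrt v}$, because $\kappa\sqrt v=o(T)$. Hence $\mathbb Ee^{4H}\le e^{O(1+\kappa)}=e^{o(T)}$. By Cauchy–Schwarz, the exceptional event in (a) contributes $o(1)$ to $\mathbb Ee^{\beta H}$. Since $\eta$ is arbitrary, (b) follows. $\square$

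## Appendix B: Failed episodes do not help

By conditioning on its private randomness, we may take the agent to be deterministic. Let $k_n$ be the number of rewards in the first $n$ episodes, and $\tau_k$ the time of the $k$th reward. Write $\hat w=w^*/|w^*|$ and $N_{\max}=3^TK_0$.

**Lemma 3.** *There are absolute constants $C_1,c_1>0$ such that, with probability $1-o(1)$, the following holds for every $k$ and every set of $k$ episodes among the first $N_{\max}$.*

*(a) Their $kT$ vectors $u$ have defect at most $C_1(\sqrt{k'T/D}+k'T/D)$, where $k'=\max(k,K_0)$.*

*(b) If $k\ge K_0$, their inputs satisfy $\sum|x\cdot\hat w|\ge c_1kT$.*

*Proof.* For $k\ge K_0$ there are at most $(e3^T)^k\le e^{2kT}$ sets. For each set, (a) fails with probability at most $e^{-3kT}$, by (A3). The same holds for (b) with $c_1=e^{-4}$, because
$$\mathbb P\Big(\sum_{i\le n}|g_i|\le c_1n\Big)\le\frac{(c_1n)^n}{n!}\le(ec_1)^n.$$
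Sum over the sets and over $k$. For $k<K_0$, enlarge the set to size $K_0$. $\square$

Call a list of $kT$ vectors *regular* if it satisfies the bound in (a). If $\kappa$ is bounded, then $K_0\kappa^2=O(1)$. For fixed $L$, Lemma 1 and (A2) then show that the cone of a regular list with $k\le LK_0$ satisfies
$$\gamma(\mathcal K)=2^{-kT}e^{b^2U+o(K_0)},\qquad \big|\log\big(2^{kT}\gamma(\mathcal K)\big)\big|\le C_LK_0. \tag{B1}$$

After $n$ episodes, the posterior is $\gamma$ conditioned on the set $V_n$ of teachers consistent with all observed rewards. This set lies inside the cone of the signed inputs $a_tu_t$ from the rewarded episodes. The next lemma shows that it cannot be much smaller than that cone.

**Lemma 4.** *For any agent and $\delta>0$, with probability at least $1-\delta$,*
$$\gamma(V_n)\ge\delta\,2^{-k_nT}e^{-n2^{-T}}\quad\text{for all }n.$$

*Proof.* Given the history and the inputs of episode $n$, the ratio $\gamma(V_n)/\gamma(V_{n-1})$ is the conditional probability of the reward that was observed. Summing over the two possible rewards shows that
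$$2^{-k_nT}(1+2^{-T})^{-n}/\gamma(V_n)$$
is a nonnegative supermartingale started at one. By Ville's maximal inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. $\square$

For a policy, let $f(w)$ be its probability of reward when the teacher is $w$.

**Lemma 5.** *Let $\kappa$ be bounded and $M$ a fixed integer. Uniformly over $k\le MK_0$, integers $1\le q\le MK_0$, regular lists of $kT$ vectors with cone $\mathcal K$, and policies in the class,*
$$\frac1{\gamma(\mathcal K)}\int_{\mathcal K}f^q\,d\gamma\le p_k^q\,e^{o(K_0)}.$$
*For $q=1$ and the Hebbian policy whose weight is the sum of the list, the left side is also at least $p_ke^{-o(K_0)}$.*

*Proof.* Let $h$ be the sum of the list and $U$ its pair sum. By (A2), $v=|h|^2/T=k(1+o(1))$. So $\kappa\sqrt v=O(1)$ and $\kappa\mathcal E(v)=\kappa\mathcal E(k)+o(1)$. Put $m=2MK_0T$, and note that
$$m=o(D),\qquad mT^2/D=O(1),\qquad m^2/D=o(K_0).$$

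Play the policy on $q$ independent episodes. Let $\mathcal K_j$, $\Delta_j$ and $H_j$ be the cone, the signed sum $S_T$ and the energy (1) of episode $j$. By Fubini's theorem,
$$\int_{\mathcal K}f^q\,d\gamma=\mathbb E\,\gamma(\mathcal K\cap\mathcal K_1\cap\dots\cap\mathcal K_q).$$
Put $W_j=\Delta_1+\dots+\Delta_j$. The combined list has at most $m$ vectors, and its pair sum is
$$U+\sum_jH_j+Y,\qquad Y=\sum_jW_{j-1}\cdot\Delta_j .$$

*Step 1: a good event.* Except with probability $2e^{-m}$, the combined list has defect $O(\sqrt{m/D})$. The new diagonal block of its Gram matrix is controlled by (A3). The off-diagonal block involves only the projections of the new vectors onto the span of the old ones. These form a $kT\times qT$ Gaussian matrix divided by $\sqrt D$, to which [16] applies. In particular $|W_j|^2\le2m$ for all $j$.

Let $\Sigma=\mathbb E\Delta_1\Delta_1^\top$. We have $\operatorname{tr}\Sigma\le CT$ by (A2) and (A3). We also have $\|\Sigma\|\le T^2/D$, since $|w\cdot\Delta_1|\le\sum_t|w\cdot u_t|$ for every $w$.

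For fixed signs $\sigma_i$ on the $qT$ new vectors, Gaussian concentration gives
$$\Big|\Sigma^{1/2}\sum_i\sigma_iu_i\Big|\le\sqrt{m/D}\,\Big(\sqrt{\operatorname{tr}\Sigma}+2\sqrt{m\|\Sigma\|}\Big)=O(T^{-1/2})$$
except with probability $e^{-2m}$. Take a union bound over the signs. Each $W_j$ is a convex combination of these signed sums, so $W_j^\top\Sigma W_j=O(1/T)$ for all $j$.

Let $\mathcal G$ be the event that all these bounds hold. Then $\mathbb P(\mathcal G^c)\le3e^{-m}$. This is negligible compared with $\gamma(\mathcal K)p_k^q\ge2^{-m}e^{-O(K_0)}$.

*Step 2: the cross terms.* Fix $W$ with $|W|^2\le2m$ and $W^\top\Sigma W=O(1/T)$, and let $X=W\cdot\Delta_1$. Then $\mathbb EX^2=O(1/T)$, and
$$|X|\le\sqrt{2m/D}\sum_t|g_t|=O(1)\cdot T^{-1}\sum_t|g_t|.$$
Hence $\mathbb Ee^{4|X|}=O(1)$. By Cauchy–Schwarz,
$$\mathbb Ee^{2b^2X}\le1+2\,\mathbb E|X|e^{2|X|}=1+O(T^{-1/2}).$$
Now bound $\mathbf 1_{\mathcal G}$ by the product over $j$ of the indicators that $W_{j-1}$ satisfies these two conditions. Integrating out $\Delta_q,\dots,\Delta_1$ in turn gives $\mathbb E[\mathbf 1_{\mathcal G}e^{2b^2Y}]\le e^{o(q)}$.

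*Step 3: conclusion.* On $\mathcal G$, Lemma 1 and (B1) give
$$\gamma(\mathcal K\cap\mathcal K_1\cap\dots\cap\mathcal K_q)=\gamma(\mathcal K)\,2^{-qT}\exp\Big(b^2\sum_jH_j+b^2Y+o(K_0)\Big).$$
By Cauchy–Schwarz, independence of the $H_j$, Step 2 and Lemma 2(b),
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{b^2\sum_jH_j+b^2Y}\big]\le\big(\mathbb Ee^{2b^2H_1}\big)^{q/2}e^{o(q)}\le e^{qb^2\kappa\mathcal E(k)+o(q)}.$$
This proves the upper bound. When $q=1$ we have $Y=0$, and the lower bound follows from Lemma 2(a). $\square$

**Proposition 6.** *Let $\kappa$ be bounded and fix $L,\eta>0$. Let $N\le L2^TK_0$ and $K\le LK_0$. If the $G_k$ are independent geometric variables with success probabilities $(1+\eta)p_k$, then*
$$\Pi(N)\le\mathbb P\Big(\sum_{k<K}G_k\le N\Big)+o(1).$$

*Proof.* Fix $\delta>0$. Call time $n$ *good* if the rewarded signed inputs form a regular list and the inequality of Lemma 4 holds at $n$. This is determined by the history. All $n\le N$ are good with probability at least $1-\delta-o(1)$.

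At a good time $n\le N$ with $k_n=k<K$, (B1) gives
$$\gamma(\mathcal K)/\gamma(V_n)\le\delta^{-1}e^{(C_L+L)K_0}. \tag{B2}$$
Take $q=MK_0$ with $M\ge L$. By Jensen's inequality and Lemma 5, the conditional probability that the next episode is rewarded is
$$\frac{\int_{V_n}f\,d\gamma}{\gamma(V_n)}\le\Big(\frac{\int_{\mathcal K}f^q\,d\gamma}{\gamma(V_n)}\Big)^{1/q}\le p_k\exp\Big(\frac{C_L+L+\log(1/\delta)}{M}+o(1)\Big).$$
For a large fixed $M$, this is eventually at most $(1+\eta)p_k$.

Suppress all rewards after time $N$ or after the first time that is not good. Each of the first $K$ waiting times of the resulting process dominates $G_k$, conditionally on the past. Therefore
$$\mathbb P(\tau_K\le N)\le\mathbb P\Big(\sum_{k<K}G_k\le N\Big)+\delta+o(1).$$

It remains to show that fewer than $K$ rewards are not enough. For any output, the teachers with $\epsilon_g\le0.49$ form a cone over a spherical cap, of $\gamma$-measure at most $e^{-cD}$. If $N$ is good and $k_N<K$, their posterior probability is at most
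$$e^{-cD}/\gamma(V_N)\le\delta^{-1}e^{-cD+O(K_0T)}=o(1).$$
All bounds are uniform over agents, and $\delta$ is arbitrary. $\square$

## Appendix C: Leaving the plateau

Here we condition on $w^*$. Let $h_k$ be the sum of $S_T$ over the first $k$ rewarded episodes. Put $R_k=h_k\cdot\hat w$ and $\rho_k=R_k/|h_k|$. Every rewarded decision contributes positively to $R_k$, so $\rho_k>0$ for $k\ge1$.

The reactive Hebbian policy with weight $h_k$ is rewarded with probability
$$2^{-T}(1+b^2\arcsin\rho_k)^T\ge2^{-T}(1+b^2\rho_k)^T. \tag{C1}$$
The vectors $a_tx_t$ of its next rewarded episode are independent Gaussians conditioned on the wedge
$$\{z:z\cdot\hat w>0,\ z\cdot h_k>0\}. \tag{C2}$$
This wedge has measure at least $1/4$.

**Lemma 7.** *Let $K_0\le K\le D/T$. Suppose an agent acts arbitrarily until its $K$th reward, then uses the reactive Hebbian policy with weights $h_k$, and outputs $h_k$ at $k=DT^2$. If $N_1+N_2\le N_{\max}$, then*
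$$\mathbb P\big(\text{it outputs by time }N_1+N_2\text{ and }\epsilon_g\le T^{-6/5}\big)\ge\mathbb P(\tau_K\le N_1)-\Theta_K/N_2-o(1),$$
*where, for an absolute constant $c_2>0$,*
$$\Theta_K=2^T\Big(\sum_{k\ge K}e^{-c_2\kappa\sqrt k}+T^5\kappa^{-2}e^{-c_2T}\Big).$$

*Proof.* Let $\mathcal B_k$ be the event that
$$R_k\ge c_1kT/\sqrt D\quad\text{and}\quad|h_k|^2\le CkT(1+kT/D).$$
On the event of Lemma 3, $\mathcal B_k$ holds whenever $k\ge K$ and $\tau_k\le N_{\max}$.

*Time.* On $\mathcal B_k$ we have $\rho_k\ge c\min(1,\sqrt{kT/D})$. So (C1) is at least $2^{-T}e^{c_2\min(T,\kappa\sqrt k)}$. With $k_2=DT^2=T^5\kappa^{-2}$, this gives
$$\mathbb E\sum_{K\le k<k_2}(\tau_{k+1}-\tau_k)\mathbf 1_{\mathcal B_k}\le\Theta_K .$$
The sum exceeds $N_2$ with probability at most $\Theta_K/N_2$. Suppose it does not, that $\tau_K\le N_1$, and that the event of Lemma 3 holds. Induction on $k$ then shows that $\tau_k\le N_1+N_2$ and that $\mathcal B_k$ holds, for all $K\le k\le k_2$.

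*Accuracy.* Let $A_k=|h_k|-R_k\ge0$ and $\Delta=h_{k+1}-h_k$. Then
$$A_{k+1}-A_k\le\Delta\cdot\Big(\frac{h_k}{|h_k|}-\hat w\Big)+\frac{|\Delta|^2}{2|h_k|}.$$
The first term has conditional mean zero, because the reflection exchanging $h_k/|h_k|$ and $\hat w$ preserves (C2). The conditional mean of $|\Delta|^2$ is at most $4T+CT^2/D\le CT$. Hence on $\mathcal B_k$ the drift of $A_k$ is at most $C\sqrt D/k$.

At $k_1=\lceil D/T\rceil$, the event $\mathcal B_{k_1}$ gives $A_{k_1}\le C\sqrt D$. On this event, run the process from $k_1$ and stop it when $\mathcal B_k$ first fails. Since $k_2/k_1\le T^3$, its mean at $k_2$ is at most $C\sqrt D\log T$. By Markov's inequality it is at most $\sqrt{DT}$, except with probability $o(1)$. If it was not stopped, then
$$1-\rho_{k_2}\le A_{k_2}/R_{k_2}=O(T^{-5/2}),$$
and so $\epsilon_g=O(T^{-5/4})$. $\square$

## Appendix D: Proof of the theorem

**Short episodes.** Take $K=LK_0$ with $L$ a large integer. By (A1), $p_k=2^{-T}e^{b^3\kappa\sqrt k+O(\kappa)}$ in every class. The sum in Proposition 6 therefore has mean
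$$(1+o(1))(1+\eta)^{-1}\,2^T\kappa^{-2}\int_0^Le^{-b^3\sqrt x}\,dx .$$
Its variance is at most $K4^T=o(4^T\kappa^{-4})$. For $s<\pi^3/4$, choose $L$ large and $\eta$ small. Equation (5) and Chebyshev's inequality give $\Pi\to0$.

For $s>\pi^3/4$, run the reactive Hebbian agent. Under (C2), the coordinate $\nu=z\cdot\hat w$ has density proportional to
$$e^{-\nu^2/2}\,\Phi\big(\rho_k\nu/\sqrt{1-\rho_k^2}\big),\qquad \nu>0,$$
where $\Phi$ is the normal distribution function. The second factor is increasing, so $\nu$ stochastically dominates $|g|$. For $k=0$ it has exactly the law of $|g|$.

By a Chernoff bound, $R_k\ge(1-\eta)bkT/\sqrt D$ for all $k\ge1$, except with probability $\sum_{k\ge1}e^{-c_\eta kT}=o(1)$. By Lemma 3 and (A2), $|h_k|^2\le(1+o(1))kT$ whenever $k\le K$ and $\tau_k\le N_{\max}$. While both bounds hold, (C1) is eventually at least
$$2^{-T}\exp\big((1-3\eta)b^3\kappa\sqrt k\big).$$
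For $k=0$ the reward probability is exactly $2^{-T}$. Comparing with independent geometric variables and using the same variance bound, we obtain with probability $1-o(1)$
$$\tau_K\le(1+\eta)(1-3\eta)^{-2}\,\frac{\pi^3}{4}\,2^T\kappa^{-2}.$$
Apply Lemma 7 with $N_2=\eta2^T\kappa^{-2}$. Then $\Theta_K/N_2\to\eta^{-1}\int_L^\infty e^{-c_2\sqrt x}dx$. Choosing $\eta$ small and letting $L\to\infty$ proves (i).

**The critical window.** Now $K_0$ is bounded. Let $\zeta$ be the series in (ii), and $\zeta_K$ the sum of its first $K$ terms. By (A1), $\zeta$ has finite mean. It has a density because its first term does. For fixed $K$, Proposition 6 gives
$$\limsup\Pi(s2^T)\le\mathbb P\big(\zeta_K\le(1+\eta)s\big).$$
Letting $K\to\infty$ and $\eta\to0$ proves the upper bound.

For the lower bound, run the Hebbian agent of the class until its $K$th reward, with $K\ge K_0$ fixed. We show by induction that $\tau_k/2^T$ converges in law to $\zeta_k$.

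Suppose this holds for $k$. The rewarded list at time $\tau_k$ is then regular with probability $1-o(1)$. Lemma 5 with $q=1$ and $q=2$ shows that the next policy satisfies
$$\frac1{\gamma(\mathcal K)}\int_{\mathcal K}(f/p_k-1)^2\,d\gamma=o(1).$$
The posterior has density at most $\gamma(\mathcal K)/\gamma(V_{\tau_k})$ with respect to $\gamma(\cdot\mid\mathcal K)$. By (B2) and the tightness of $\tau_k/2^T$, this ratio is bounded in probability. Hence $f(w^*)/p_k\to1$ in probability. Given the history and $w^*$, the next waiting time is geometric with parameter $f(w^*)$. This completes the induction.

Now continue as in Lemma 7, with $N_1=(s-\eta)2^T$ and $N_2=\eta2^T$. We obtain
$$\liminf\Pi(s2^T)\ge\mathbb P(\zeta\le s-\eta)-\eta^{-1}\sum_{k\ge K}e^{-c_2\kappa_0\sqrt k}.$$
Letting $K\to\infty$ and then $\eta\to0$ proves (ii).

**Long episodes.** Now $K_0=1$. For any policy, $\int f\,d\gamma$ is the expected volume of the cone of one episode. Let $p^*$ be its supremum over the class. By (A3) and Lemmas 1 and 2(b) with $h=0$,
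$$p^*\le e^{-T}+2^{-T}e^{O(T^2/D)}\sup\mathbb Ee^{b^2H}\le2^{-T}e^{b^2\kappa\mathcal E(0)+o(\kappa)}.$$

Run any agent with all its rewards replaced by zero. Its policies and output are then independent of $w^*$, and this run agrees with the true run until the first reward. A union bound gives
$$\Pi(N)\le Np^*+e^{-cD}. \tag{D1}$$
This proves the second limit in (iii).

For the first limit, use the Hebbian policy of the class with its weight held at zero. It depends only on the Gram matrix of the inputs, so its reward probability is the same for every teacher. By Lemmas 1 and 2(a), this probability is at least $2^{-T}e^{b^2\kappa\mathcal E(0)-o(\kappa)}$.

Keep this policy until the $K$th reward, where $K$ is fixed with $c_2\sqrt K>b^2\mathcal E(0)$. Then continue as in Lemma 7. For $N=2^Te^{-s\kappa}$ with $s<b^2\mathcal E(0)$, we have $\mathbb E\tau_K=o(N)$ and $\Theta_K=o(N)$, and eventually $N\le N_{\max}$. Taking $N_1=N_2=N/2$ proves (iii). $\square$

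**Proof of (6).** For a reactive policy, let $P_t(w)$ be the probability that action $t$ is correct. Two teachers at angle $\theta$ disagree on a fraction $\theta/\pi$ of inputs. So $F=\sum_t(2P_t-1)$ is an odd, $(2T/\pi)$-Lipschitz function on the unit sphere, and
$$f=\prod_tP_t\le2^{-T}e^F .$$
A centred $\ell$-Lipschitz function on $S^{D-1}$ satisfies $\mathbb Ee^F\le e^{\ell^2/(2(D-2))}$ [19]. Substituting the resulting bound on $p^*$ into (D1) gives (6). $\square$
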